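# Generalized quantum Chernoff bound at finite blocklength: the optimal polynomial factor for stable convex sets with stable polars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum error in discriminating finitely many sets of finite-dimensional quantum states. For convex, pairwise non-orthogonal sets that are stable under tensor product, Fang and Hayashi identified the error exponent as a regularized Chernoff divergence $C^\infty$. This fixes the error up to a factor $e^{o(n)}$. We prove a finite-blocklength converse under the same assumptions. If the polar sets are also stable, the error lies between constant multiples of $e^{-nC^\infty}/n$ and $e^{-nC^\infty}$. In that setting, the $n$-copy Chernoff divergence exceeds $nC^\infty$ by at most $\frac12\log n+\log(1+C^\infty)+5$, in every dimension. One qubit example attains both the order $1/n$ and the coefficient $\frac12$. As applications, we show that an adaptive adversary increases the error of discriminating channels with non-orthogonal images by at most a factor $O(n)$ over i.i.d. inputs, and that under polar stability $C^\infty$ is approximated by polynomial-size semidefinite programs when the single-copy sets have semidefinite representations.

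## 1 Introduction

An error exponent describes how a test improves as samples accumulate, but it leaves a subexponential factor undetermined. For two probability distributions, Chernoff found the exponent [Che52]. The missing factor, typically of order $n^{-1/2}$, follows from the work of Bahadur and Rao [BR60]. This paper studies that factor for composite and correlated quantum hypotheses.

**Quantum Chernoff bound for individual states.** The exponent for testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ is [ACM+07, NS09]
$$C(\rho\|\sigma):=\sup_{0<\alpha<1}-\log Q_\alpha(\rho\|\sigma),\qquad Q_\alpha(\rho\|\sigma):=\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}].$$
Li proved that for several states the closest pair determines the exponent [Li16]. Cheng and Liu removed the dimension from his bound and showed that, under Cramér-type conditions, the error has order $n^{-1/2}e^{-nC}$ [CL26]. See [LL26, NBH+26] for refinements.

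**Quantum Chernoff bound for sets of states.** Now let hypothesis $i\in\{1,\dots,r\}$ have prior $\pi_i>0$ and consist of a set $\mathscr C_{i,n}$ of states on $\mathcal H^{\otimes n}$. The minimum worst-case error over measurements $\{M_i\}$ is
$$P_n:=P_{e,\min}(\{\mathscr C_{i,n}\}_i)=\min_{\{M_i\}}\sum_{i=1}^r\pi_i\sup_{\rho\in\mathscr C_{i,n}}\operatorname{Tr}[\rho(I-M_i)].$$
Let $C_n$ be the infimum of $C(\rho\|\sigma)$ over states from two different sets. For convex, non-orthogonal sets that are stable under tensor product, Fang and Hayashi proved [FH25, Theorem 6.1]
$$P_n=e^{-nC^\infty+o(n)},\qquad C^\infty:=\lim_n\frac{C_n}{n}=\inf_n\frac{C_n}{n}.\tag{1}$$
They also obtained the Hoeffding analogue [FH26], and a single-copy exponent for a composite i.i.d. problem with phase symmetry [HF26].

Three questions were left open in [FH25]. How fast does $C_n/n$ converge? Can $C^\infty$ be computed efficiently under the assumptions used for the Stein exponent in [FFF24, FFF25b], chiefly stability of the polar sets? Do adaptive and nonadaptive adversaries give the same symmetric exponent in channel discrimination? We sharpen (1) and address all three. A further assumption is needed for any rate, since the $o(n)$ term in (1) can otherwise be arbitrarily close to linear (Remark 5.2).

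**Summary of main results.**

- (*Finite-blocklength bounds:*) Theorem 5.1 gives a converse at every blocklength under the assumptions of (1). With polar stability it yields
$$\frac cn\,e^{-nC^\infty}\le P_n\le4(r-1)e^{-nC^\infty},$$
where $c>0$ depends on the sets and priors. The new part is the lower bound, which needs no rank, smoothness or non-degeneracy condition.
- (*Rate of regularization:*) Under polar stability, the same theorem gives $0\le C_n-nC^\infty\le\frac12\log n+\log(1+C^\infty)+5$.
- (*Optimality:*) Theorem 4.2 gives qubit sets with $P_n=\Theta(e^{-nC^\infty}/n)$ and $C_n=nC^\infty+\frac12\log n+O(1)$. Thus the $n^{-1/2}$ law for individual states does not extend to sets.
- (*Applications:*) Corollary 6.1 compares adaptive and i.i.d. adversaries for channels with non-orthogonal images. Theorem 6.1 computes the exponent under polar stability from semidefinite representations of the single-copy sets.

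**Earlier techniques.** We describe the exponent by Calderón's complex interpolation [Cal64]. Its use for $Q_\alpha$ goes back to Lieb and Uhlmann [Lie73, Uhl77], and interpolation is now a standard tool for quantum entropies [SBT17, Cha26, Ren26]. Mixtures of tensor powers appear as worst-case states in [BBH21], and the quadratic form in Lemma 2.3 underlies [NS09, CL26]. The main work here is to bound from below an oscillatory integral of $g^n$, where $g$ need not be the transform of a positive measure. For this we use van der Corput's method, and a boundary argument based on Julia's reduction and related to the local Hopf lemma of [BR93].

**Organization of the paper.** Section 2 collects known results. Section 3 bounds the Chernoff divergence between sets. Section 4 proves the converse for two sets and its optimality, and Section 5 treats multiple sets. Section 6 gives the applications, and Section 7 lists open problems.

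## 2 Preliminaries

### 2.1 Notations

Hilbert spaces are finite-dimensional, logarithms are natural, and powers of states are taken on their supports. We write $\mathscr L(\mathcal H)$ for operators, $\mathscr D(\mathcal H)$ for states and $\|\cdot\|_p$ for Schatten norms. The letters $c,K$ denote positive constants, independent of $n$, that may change from line to line.

For sets of states, $C(\mathscr A\|\mathscr B)$ is the infimum of $C$ over pairs and $Q_\alpha(\mathscr A\|\mathscr B)$ is the supremum of $Q_\alpha$. We put
$$h_{\mathscr A}(X):=\sup_{\rho\in\mathscr A}\operatorname{Tr}[\rho X],\qquad\mathscr A^{(n)}:=\operatorname{conv}\{\rho^{\otimes n}:\rho\in\mathscr A\},$$
$$\operatorname{Err}(\mathscr A,\mathscr B):=\min_{0\le M\le I}\,h_{\mathscr A}(I-M)+h_{\mathscr B}(M).$$
Two sets are *non-orthogonal* if $\operatorname{Tr}[\rho\sigma]>0$ for some $\rho\in\mathscr A$ and $\sigma\in\mathscr B$.

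**Assumption 2.1.** We use the following conditions on sets $\mathscr C_{i,n}\subseteq\mathscr D(\mathcal H^{\otimes n})$.

- (C1) Each $\mathscr C_{i,n}$ is convex.
- (C2) $\mathscr C_{i,m}\otimes\mathscr C_{i,n}\subseteq\mathscr C_{i,m+n}$ for all $m,n$.
- (C3) The sets $\mathscr C_{i,1}$ are pairwise non-orthogonal.
- (C4) $h_{\mathscr C_{i,n}}(X^{\otimes n})\le h_{\mathscr C_{i,1}}(X)^n$ for all $n$ and all $X\ge0$.

The first three are the assumptions of [FH25]. Condition (C4) holds if the polar sets $\{X\ge0:h_{\mathscr C_{i,n}}(X)\le1\}$ are stable under tensor product. It covers i.i.d. states, arbitrarily varying sources, incoherent states and the images of tensor powers of a channel.

### 2.2 Minimax theorems

**Lemma 2.1** ([FH25, Theorems 3.1 and 4.1]). *For convex sets of states,*
$$C(\mathscr A\|\mathscr B)=\sup_{0<\alpha<1}-\log Q_\alpha(\mathscr A\|\mathscr B),\qquad P_{e,\min}(\{\mathscr C_i\}_i)=\sup_{\rho_i\in\mathscr C_i}P_{e,\min}(\{\rho_i\}_i).$$

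The endpoints of $[0,1]$ can be omitted by concavity in $\alpha$. With equal priors, the second identity applies to $\operatorname{Err}$. Taking closures changes neither these quantities nor the validity of (C1)–(C4), so we take all sets to be compact.

### 2.3 Useful lemmas

**Lemma 2.2** ([CL26, Theorem 3.1]). *For states $\rho_i$ and any $\alpha_{ij}\in(0,1)$,*
$$P_{e,\min}(\{\rho_i\}_i)\le4\sum_{i<j}\operatorname{Tr}[(\pi_i\rho_i)^{\alpha_{ij}}(\pi_j\rho_j)^{1-\alpha_{ij}}].$$

For positive semidefinite $V=\sum_kv_k|e_k\rangle\langle e_k|$ and $W=\sum_lw_l|f_l\rangle\langle f_l|$, define
$$H(V,W):=\min_X\ \operatorname{Tr}[V(I-X)(I-X)^\dagger]+\operatorname{Tr}[WX^\dagger X]=\sum_{k,l}\frac{v_kw_l}{v_k+w_l}|\langle e_k|f_l\rangle|^2,\tag{2}$$
with $0/0=0$. The equality follows by minimizing over each entry $\langle e_k|X|f_l\rangle$. Termwise integration gives
$$\int_{\mathbb R}e^{-2\alpha u}H(e^{2u}\rho,\sigma)\,du=\frac{\pi}{2\sin\pi\alpha}\,Q_\alpha(\rho\|\sigma).\tag{3}$$

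**Lemma 2.3** ([NS09]; [CL26, Theorem 4.2]). *For states $\rho,\sigma$, we have $H(\rho,\sigma)\le\operatorname{Err}(\rho,\sigma)\le2H(\rho,\sigma)$.*

Let $\mathbb S=\{z=x+it:0<x<1\}$. A function is *regular* if it is bounded and continuous on $\overline{\mathbb S}$ and holomorphic on $\mathbb S$.

**Lemma 2.4** (Calderón duality [Cal64], [BL76, Corollary 4.5.2]). *Let $q_0,q_1$ be norms on $\mathscr L(\mathcal H)$ and let $0<\alpha<1$. Then*
$$\inf_{F(\alpha)=I}\ \max_{j=0,1}\ \sup_t\ q_j(F(j+it))=\sup_G|\operatorname{Tr}G(\alpha)|.$$
*Here $F$ and $G$ are regular, and $|\operatorname{Tr}[G(j+it)X]|\le q_j(X)$ for all $j,t,X$.*

## 3 Quantum Chernoff divergence between sets at finite blocklength

In this section we compare the $n$-copy quantity $Q_\alpha$ with the $n$-th power of an interpolation norm, and show that they differ by a factor of order at most $\sqrt n$. Throughout Sections 3 and 4, the sets $\mathscr A,\mathscr B\subseteq\mathscr D(\mathcal H)$ are compact, convex and non-orthogonal. They define the seminorms
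$$p_0(X):=h_{\mathscr B}(X^\dagger X)^{1/2},\qquad p_1(X):=h_{\mathscr A}(XX^\dagger)^{1/2}.$$

**Definition 3.1** (Witnesses). A *witness* is a holomorphic function $G:\mathbb S\to\mathscr L(\mathcal H)$ such that
$$|\operatorname{Tr}[G(x+it)X]|\le p_0(X)^{1-x}p_1(X)^x\quad\text{for all }X.$$
Let $\mathcal G$ be the set of functions $g=\operatorname{Tr}G$ with $G$ a witness, and put
$$N(\alpha):=\max_{g\in\mathcal G}|g(\alpha)|,\qquad\widehat C=\widehat C(\mathscr A\|\mathscr B):=\sup_{0<\alpha<1}-2\log N(\alpha).$$

**Remark 3.1** (Basic properties). Every witness has $\|G(z)\|_1\le1$. By Montel's theorem, the witnesses form a compact convex set under locally uniform convergence. This set is invariant under $G(z)\mapsto e^{i\varphi}G(z+is)$. Hence some $g\in\mathcal G$ has $g(\alpha)=N(\alpha)$, and every $g\in\mathcal G$ has $|g(x+it)|\le N(x)\le1$. By the three-lines theorem, $\log N$ is convex. The map $G(z)\mapsto G(1-\bar z)^\dagger$ shows that exchanging the sets replaces $N(\alpha)$ by $N(1-\alpha)$.

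**Lemma 3.1** (Tensorization). *Suppose that states $\rho_n,\sigma_n$ satisfy $\operatorname{Tr}[\rho_nX^{\otimes n}]\le h_{\mathscr A}(X)^n$ and $\operatorname{Tr}[\sigma_nX^{\otimes n}]\le h_{\mathscr B}(X)^n$ for all $X\ge0$. Then $Q_\alpha(\rho_n\|\sigma_n)\le N(\alpha)^{2n}$, and so $C(\rho_n\|\sigma_n)\ge n\widehat C$.*

*Proof.* Apply Lemma 2.4 with $q_j=p_j+\delta\|\cdot\|_\infty$. By the three-lines theorem, the functions $G$ there satisfy $|\operatorname{Tr}[G(z)X]|\le q_0(X)^{1-x}q_1(X)^x$. Their limit points as $\delta\to0$ are therefore witnesses. So for each $\varepsilon>0$ there is a regular $F$ with $F(\alpha)=I$ and $p_j(F(j+it))\le N(\alpha)+\varepsilon$. Consider
$$\Phi(z):=\rho_n^{z/2}F(z)^{\otimes n}\sigma_n^{(1-z)/2}.\tag{4}$$
On the line $x=1$ we have $\|\Phi\|_2^2\le\operatorname{Tr}[\rho_n(FF^\dagger)^{\otimes n}]$. On the line $x=0$ we have $\|\Phi\|_2^2\le\operatorname{Tr}[\sigma_n(F^\dagger F)^{\otimes n}]$. Both are at most $(N(\alpha)+\varepsilon)^{2n}$. Since $\|\Phi(\alpha)\|_2^2=Q_\alpha(\rho_n\|\sigma_n)$, the three-lines theorem proves the claim. ∎

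The case $n=1$ gives $\widehat C\le C(\mathscr A\|\mathscr B)<\infty$. Put $\eta=\min\{\alpha,1-\alpha\}$. Convexity of $\log N\le0$ gives $\log N(x)\le\log N(\alpha)+\widehat C|x-\alpha|/(2\eta)$. Thus every $g\in\mathcal G$ satisfies
$$|g(x+it)|\le\sqrt e\,N(\alpha)\quad\text{for }|x-\alpha|<R:=\frac{\eta}{1+\widehat C}.\tag{5}$$

Next we turn witnesses into states. Let $D_j:=\{Y:|\operatorname{Tr}[YX]|\le p_j(X)\text{ for all }X\}$. By the three-lines theorem, any regular $G$ with $G(j+it)\in D_j$ is a witness.

**Lemma 3.2** (Boundary values). *We have*
$$D_1=\{Z\rho^{1/2}:\rho\in\mathscr A,\ \|Z\|_2\le1\},\qquad D_0=\{\sigma^{1/2}Z:\sigma\in\mathscr B,\ \|Z\|_2\le1\}.$$
*Every witness satisfies $\sup_t\operatorname{dist}(G(x+it),D_j)\to0$ as $x\to j$.*

*Proof.* The first right-hand set is compact and invariant under phases, and its support function is $p_1$. It remains to show that it is convex. Let $Y=\sum_k\lambda_kZ_k\rho_k^{1/2}$ be a convex combination, and put $\rho=\sum_k\lambda_k\rho_k\in\mathscr A$. Then
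$$|\operatorname{Tr}[YX]|\le\sum_k\lambda_k\|\rho_k^{1/2}X\|_2\le\|\rho^{1/2}X\|_2.$$
The Riesz representation theorem gives $Y=Z\rho^{1/2}$ with $\|Z\|_2\le1$. The proof for $D_0$ is symmetric. For the last claim, every limit point of $G(x_k+it_k)$ with $x_k\to j$ lies in $D_j$ by Definition 3.1. ∎

For $Y=Z\rho^{1/2}\in D_1$ and $Y'=\sigma^{1/2}Z'\in D_0$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Tr}[Y^{\otimes n}X]|^2\le\operatorname{Tr}[\rho^{\otimes n}XX^\dagger],\qquad|\operatorname{Tr}[Y'^{\otimes n}X]|^2\le\operatorname{Tr}[\sigma^{\otimes n}X^\dagger X].\tag{6}$$

A *weight* is a nonzero function $w$, holomorphic near $\overline{\mathbb S}$, with $w(z)=O((1+|z|)^{-2})$ on $\overline{\mathbb S}$. Write $\|w\|:=\max_j\int|w(j+it)|\,dt$.

**Lemma 3.3** (Mixtures of tensor powers). *For $g\in\mathcal G$, a weight $w$ and $n\ge1$, there are $\bar\rho\in\mathscr A^{(n)}$ and $\bar\sigma\in\mathscr B^{(n)}$ such that, for all $u\in\mathbb R$ and $0<\alpha<1$,*
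$$e^{2\alpha u}\Big|\int_{\mathbb R}(g^nw)(\alpha+it)\,e^{iut}dt\Big|^2\le2\|w\|^2H(e^{2u}\bar\rho,\bar\sigma).$$

*Proof.* Let $g=\operatorname{Tr}G$. For any $X$, put $T=I-X$ and split
$$g^n=\operatorname{Tr}[G^{\otimes n}X]+\operatorname{Tr}[G^{\otimes n}T].$$
Multiply each term by $w(z)e^{uz}$ and integrate along a vertical line. By Cauchy's theorem, neither integral depends on the line.

Move the second integral to a line with $x$ near $1$. By Lemma 3.2 there is a step function $t\mapsto Y_t=Z_t\rho_t^{1/2}\in D_1$ with $\|G(x+it)-Y_t\|_1\le\delta_x$, where $\delta_x\to0$ as $x\to1$. Let $\bar\rho_x\in\mathscr A^{(n)}$ be the average of $\rho_t^{\otimes n}$ with density proportional to $|w(x+it)|$. By (6) and Jensen's inequality, the integral has modulus at most
$$e^{ux}\Big(\operatorname{Tr}[\bar\rho_xTT^\dagger]^{1/2}+n\delta_x\|T\|_\infty\Big)\int|w(x+it)|\,dt.$$
A limit point $\bar\rho$ of $\bar\rho_x$, chosen independently of $X$ and $u$, gives the bound $\|w\|e^u\operatorname{Tr}[\bar\rho TT^\dagger]^{1/2}$.

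Moving the first integral towards $x=0$ gives the bound $\|w\|\operatorname{Tr}[\bar\sigma X^\dagger X]^{1/2}$ in the same way. Add the two bounds, square, and minimize over $X$ using (2). ∎

**Theorem 3.1** (Dimension-free bound). *For all $n\ge1$ and $0<\alpha<1$,*
$$Q_\alpha(\mathscr A^{(n)}\|\mathscr B^{(n)})\ge\frac{N(\alpha)^{2n}}{62(1+\widehat C)\sqrt n}.$$
*Consequently, $C(\mathscr A^{(n)}\|\mathscr B^{(n)})\le n\widehat C+\frac12\log n+\log(1+\widehat C)+5$.*

*Proof.* By symmetry, assume $\alpha=\eta\le\frac12$. Choose $g\in\mathcal G$ with $g(\alpha)=N(\alpha)$, and let $w(z)=\alpha/(z+\alpha)^2$, so that $\|w\|=\pi$. Divide the inequality of Lemma 3.3 by $e^{2\alpha u}$ and integrate over $u$. Plancherel's theorem, (3) and $\sin\pi\alpha\ge2\alpha$ give
$$Q_\alpha(\bar\rho\|\bar\sigma)\ge\frac{4\alpha}{\pi^2}\int|(g^nw)(\alpha+it)|^2dt.$$

The holomorphic function $\Psi(t)=g(\alpha+it)\overline{g(\alpha+i\bar t)}/N(\alpha)^2$ is bounded by $e$ for $|\operatorname{Im}t|<R$, by (5). On the real line it has its maximum $1$ at $t=0$. Cauchy's estimate for $\Psi''$ therefore gives $\Psi(t)\ge1-et^2/R^2$.

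For $|t|\le\tau:=R/\sqrt{en}$, it follows that $\Psi(t)^n\ge1-t^2/\tau^2$. On this interval we also have $|w(\alpha+it)|^2\ge1/(20\alpha^2)$. Hence
$$Q_\alpha(\bar\rho\|\bar\sigma)\ge N(\alpha)^{2n}\cdot\frac{4\alpha}{\pi^2}\cdot\frac1{20\alpha^2}\cdot\frac{4\tau}3\ge\frac{N(\alpha)^{2n}}{62(1+\widehat C)\sqrt n}.$$
The second statement follows from Lemma 2.1 and $\log62<5$. ∎

## 4 Finite-blocklength Chernoff bound for two sets of quantum states

In this section we prove the converse for the error probability and show that its order is optimal. Theorem 3.1 averages over the threshold $u$. The error probability concerns the single value $u=0$, so we must rule out cancellation in the integral of Lemma 3.3.

**Theorem 4.1** (Converse for binary hypotheses). *Let $\mathscr A,\mathscr B$ be compact, convex and non-orthogonal. There is $c>0$, depending on the sets, such that*
$$\operatorname{Err}(\mathscr A^{(n)},\mathscr B^{(n)})\ge\frac cn\,e^{-n\widehat C}\quad\text{for all }n\ge1.$$
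*If the supremum defining $\widehat C$ is not attained in $(0,1)$, the factor $1/n$ can be omitted.*

Put $N_*:=\inf_\alpha N(\alpha)=e^{-\widehat C/2}$. The error is positive for each $n$, so it suffices to consider large $n$. Lemmas 2.3 and 3.3 give
$$\operatorname{Err}(\mathscr A^{(n)},\mathscr B^{(n)})\ge\frac1{2\|w\|^2}\Big|\int(g^nw)(\alpha+it)\,dt\Big|^2.\tag{7}$$
If the constant function $N_*$ belongs to $\mathcal G$, then (7) with $w(z)=e^{(z-\alpha)^2}$ gives the bound $cN_*^{2n}$, and we are done. We assume from now on that it does not.

### 4.1 Proof when the supremum is attained

Let $N(\theta)=N_*$ with $0<\theta<1$. We select the witness with the flattest saddle point, so that no other saddle point can contribute at a larger order.

**Step 1) Choice of the witness.** Define
$$\mathcal E:=\{g\in\mathcal G:g(\theta)=N_*,\ g'(\theta)=0\}.$$
We first show that $\mathcal E$ is nonempty. Choose $g_x\in\mathcal G$ with $g_x(x)=N(x)$. Then $\operatorname{Re}g_x(x)\ge N_*\ge\operatorname{Re}g_x(\theta)$. Limit points as $x\downarrow\theta$ and as $x\uparrow\theta$ give $g_\pm\in\mathcal G$ with $g_\pm(\theta)=N_*$ and $\pm\operatorname{Re}g_\pm'(\theta)\ge0$. A convex combination $g$ of them has $\operatorname{Re}g'(\theta)=0$. Also $\operatorname{Im}g'(\theta)=0$, because $\operatorname{Re}g(\theta+it)$ is maximal at $t=0$.

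The order of the zero of $g-N_*$ at $\theta$ is bounded over $g\in\mathcal E$. Otherwise compactness would put the constant $N_*$ in $\mathcal G$. Let $m\ge2$ be the largest order, and let $g_*\in\mathcal E$ attain it.

**Step 2) A uniform upper bound.** Let $\mathcal F$ be the family of functions $\phi(t)=g(\theta+it)/N_*$ with $g\in\mathcal G$. It is compact and invariant under real translations, and $|\phi|\le1$ on $\mathbb R$. We claim that
$$\Big|\int_J\phi(t)^ndt\Big|\le Kn^{-1/m}\tag{8}$$
for all $\phi\in\mathcal F$ and all intervals $J$ of length at most $1$.

By compactness and translation invariance, it suffices to prove this for $\phi$ near a given $\phi_0\in\mathcal F$ and for $J\subseteq[-\delta,\delta]$, where $\delta>0$ may depend on $\phi_0$. If $|\phi_0(0)|<1$, the integral is exponentially small.

Suppose that $|\phi_0(0)|=1$. By phase invariance and maximality of $m$, the derivative $\phi_0'$ vanishes at $0$ to order at most $m-1$. Choose $\delta$ so that it has no other zero in the complex disc $|t|\le2\delta$. For $\phi$ near $\phi_0$, Hurwitz's theorem gives $\phi'=PU$, where $P$ is a monic polynomial of degree at most $m-1$ with roots in $|t|<\delta$, and $U$ has no zero in $|t|\le2\delta$. The maximum principle bounds $U$ and $1/U$ uniformly on that disc, and Cauchy's estimate bounds $U'$ on $|t|\le\delta$.

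Let $d(t)$ be the minimum of $1$ and the distance from $t$ to the roots of $P$. On $[-\delta,\delta]$ we obtain
$$|\phi'|\ge c\,d^{m-1},\qquad|\phi''/\phi'|\le K/d.$$
The part of $J$ where $d<n^{-1/m}$ has length at most $2mn^{-1/m}$. The rest consists of at most $m$ intervals, and on each of them
$$\int\phi^n=\Big[\frac{\phi^{n+1}}{(n+1)\phi'}\Big]+\int\frac{\phi^{n+1}\phi''}{(n+1)\phi'^2}.\tag{9}$$
The right side is at most $\frac Kn\big(n^{(m-1)/m}+\int d^{-m}\big)\le Kn^{-1/m}$ in modulus. This proves (8).

**Step 3) The central saddle point.** Now let $\phi$ correspond to $g_*$, so that $\phi(t)=1+at^m+O(t^{m+1})$ with $a\ne0$. Since $|\phi|\le1$, both $a$ and $(-1)^ma$ have nonpositive real part. Therefore the improper integral
$$\gamma:=\int_{-\infty}^\infty e^{as^m}ds=\Gamma(1+\tfrac1m)\big[(-a)^{-1/m}+(-(-1)^ma)^{-1/m}\big]$$
converges. Both principal powers have positive real part, so $\gamma\neq0$.

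Fix $\delta>0$ such that $|\phi'(t)|\ge c|t|^{m-1}$ and $|\phi''(t)|\le K|t|^{m-2}$ on $[-\delta,\delta]$. We use the elementary bound
$$\Big|\int_s^{s'}f\omega\Big|\le\omega(s)\sup_{s\le y\le s'}\Big|\int_s^yf\Big|\quad\text{for decreasing }\omega\ge0.\tag{10}$$
By (9) and (10), the range $Tn^{-1/m}\le|t|\le\delta$ contributes at most $KT^{1-m}n^{-1/m}$ to $\int\phi^ne^{-Lt^2}dt$. On $|s|\le T$, we have $\phi(n^{-1/m}s)^n\to e^{as^m}$ uniformly. Letting $n\to\infty$ and then $T\to\infty$ gives, for each fixed $L>0$,
$$n^{1/m}\int_{-\delta}^\delta\phi(t)^ne^{-Lt^2}dt\longrightarrow\gamma.$$

**Step 4) Conclusion.** By (8) and (10), the range $|t|\ge\delta$ contributes at most $2Kn^{-1/m}\sum_{k\ge0}e^{-L(\delta+k)^2}$, with $K$ independent of $L$. Fix $L$ so large that this is at most $\frac12|\gamma|n^{-1/m}$. The whole integral then has modulus at least $\frac13|\gamma|n^{-1/m}$ for large $n$. Applying (7) with $\alpha=\theta$ and $w(z)=e^{L(z-\theta)^2}$, we obtain
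$$\operatorname{Err}(\mathscr A^{(n)},\mathscr B^{(n)})\ge c\,n^{-2/m}N_*^{2n}\ge\frac cn\,e^{-n\widehat C}.\qquad∎$$

### 4.2 Proof when the supremum is not attained

By symmetry, assume that $N(\alpha)\to N_*$ as $\alpha\to0$. Convexity of $\log N$ shows that every $f\in\mathcal G/N_*$ satisfies $|f(z)|\le N_*^{-x}$. These functions need not continue across the boundary, so we replace the Taylor expansion by an integral representation.

Let $\mathcal P$ be the class of functions on $\{|z|<\frac12,\ \operatorname{Re}z>0\}$ of the form
$$E(z)=\int\frac{d\mu(s)}{z-is}+A(z).$$
Here $\mu$ is a finite positive measure on $[-\frac12,\frac12]$, and $A$ is holomorphic on $|z|<\frac12$ and imaginary on the imaginary axis. Then $\operatorname{Re}A(x)$ is odd in $x$ and $A'(0)$ is real, so
$$\frac{\operatorname{Re}E(x)}x=\int\frac{d\mu(s)}{x^2+s^2}+A'(0)+O(x^2).\tag{11}$$

**Step 1) Choice of the witness.** For $f\in\mathcal G/N_*$, the function $1-f$ is bounded, and its boundary values on $x=0$ have nonnegative real part. Take $d\mu=\pi^{-1}\operatorname{Re}(1-f(is))\,ds$ on $[-\frac12,\frac12]$. The real part of the integral defining $E$ is then the Poisson integral of these values. Schwarz reflection of the remainder shows that $1-f\in\mathcal P$, with $\operatorname{Re}A$ bounded independently of $f$. The error term in (11) is thus uniform in $f$ for $x\le\frac14$.

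Choose $f_\alpha$ with $f_\alpha(\alpha)=N(\alpha)/N_*\ge1$. The integral in (11) decreases with $x$. Comparing $x$ with $\alpha$ gives $\operatorname{Re}(1-f_\alpha(x))\le Kx^3$ for $\alpha\le x\le\frac14$. A limit point $f$ as $\alpha\to0$ therefore satisfies
$$\operatorname{Re}(1-f(x))\le Kx^3\qquad(0<x\le\tfrac14).\tag{12}$$
Together with $|f(x)|\le N_*^{-x}$, this gives $f(x)\to1$ as $x\to0$. By our standing assumption, $f\not\equiv1$.

**Step 2) Finite order of vanishing.** We claim that, for some $k\ge1$ and $E\in\mathcal P$,
$$1-f(z)=(-z^2)^kE(z),\qquad|E(x)|\ge cx\ \text{ for small }x>0.\tag{13}$$

Suppose that $E\in\mathcal P$ and that, along some sequence $x\to0$, we have $E(x)\to0$ with $\operatorname{Re}E(x)/x$ bounded above. Then (11) gives $\int s^{-2}d\mu<\infty$. The identity
$$\frac1{z-is}=\frac is+\frac z{s^2}-\frac{z^2}{s^2}\,\frac1{z-is}$$
yields $E=b_0+bz-z^2E^\sharp$. Here $b=A'(0)+\int s^{-2}d\mu$ is real, and $E^\sharp\in\mathcal P$ has measure $s^{-2}\mu$ and holomorphic part $-(A(z)-A(0)-A'(0)z)/z^2$. This measure has no atom at $0$, so $xE^\sharp(x)\to0$. Hence $b_0=0$ and $b=\lim_{x\to0}E(x)/x$.

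Apply this first to $1-f$. By (12), $b\le0$. Adding an atom of mass $|b|$ at $0$ gives $1-f=-z^2E_1$ with $E_1\in\mathcal P$. As long as $\liminf_{x\to0}|E_k(x)|/x=0$, the same step applies with $b=0$ and gives $E_k=-z^2E_{k+1}$. If this process stops, (13) follows.

Suppose that it never stops, and let $\mu_1,A_1$ represent $E_1$. The equations $b=0$ say that $\int s^{-2k}d\mu_1$ equals, up to sign, the Taylor coefficient of $A_1$ of order $2k-1$. This coefficient is $O(4^{2k})$, so $\mu_1$ vanishes on $(-\frac14,\frac14)$. Every $E_k$ is then holomorphic near $0$, and $E_1$ has a zero of infinite order. This gives $f\equiv1$, a contradiction.

**Step 3) Rescaling.** Write the function in (13) as $E=P+O(|z|)$, where $P(z)=\int(z-is)^{-1}d\mu+A(0)$ has nonnegative real part on the right half-plane. The Schwarz–Pick lemma gives
$$|P(y\zeta)|\le\frac{(1+|\zeta|)^2}{\operatorname{Re}\zeta}\,|P(y)|\qquad(y>0).$$
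By (13), $|P(y)|+y\le K|E(y)|$ for small $y$. Thus $|E(y\zeta)|\le K|E(y)|/\operatorname{Re}\zeta$ on the half-disc $\Omega:=\{|\zeta|<2,\ \operatorname{Re}\zeta>0\}$ and on its bounding arc.

By continuity, choose $y_n\to0$ with $|1-f(y_n)|=1/n$, and put $T_n(\zeta):=n(1-f(y_n\zeta))$. Then
$$|T_n(1)|=1,\qquad|T_n(\zeta)|\le\frac{K|\zeta|^{2k}}{\operatorname{Re}\zeta},\qquad\operatorname{Re}T_n(\xi)\le K\xi^3\quad(0<\xi\le1).\tag{14}$$
For $k\ge2$, the third bound follows from the second. For $k=1$, it follows from (12), because (13) gives $ny_n^3\le K$.

**Step 4) Conclusion.** Put $\varepsilon_n:=N_*^{-n}\operatorname{Err}(\mathscr A^{(n)},\mathscr B^{(n)})^{1/2}$, and suppose that $\varepsilon_n\to0$ along a subsequence. Along a further subsequence, $T_n\to T$ locally uniformly on $\Omega$, and so $f(y_n\zeta)^n\to e^{-T(\zeta)}$.

Let $f=\operatorname{Tr}G/N_*$, let $M_n$ be an optimal test, and split $f^n=u_n+v_n$ with
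$$u_n=N_*^{-n}\operatorname{Tr}[G^{\otimes n}M_n],\qquad v_n=N_*^{-n}\operatorname{Tr}[G^{\otimes n}(I-M_n)].$$
Both functions are bounded and holomorphic. Lemma 3.2 and (6) give
$$\limsup_{x\to0}\sup_t|u_n|\le\varepsilon_n,\qquad\limsup_{x\to1}\sup_t|v_n|\le\varepsilon_n.$$
Since $|f|\le N_*^{-x}$, the three-lines theorem gives $|v_n|\le1+\varepsilon_n$ on $\mathbb S$.

By (14), $\log|u_n(y_n\zeta)|\le K/\operatorname{Re}\zeta$ on the arc of $\Omega$. Seen from any fixed interior point, harmonic measure on the arc has density $O(\operatorname{Re}\zeta)$, as one sees by reflecting the Poisson kernel of the disc. So this bound is integrable. On the diameter, the upper limit of $\log|u_n|$ is at most $\log\varepsilon_n\to-\infty$. Subharmonicity now gives $u_n(y_n\zeta)\to0$ for every $\zeta\in\Omega$.

It follows that $|e^{-T}|\le1$, that is, $\operatorname{Re}T\ge0$ on $\Omega$. Harnack's inequality on $|\zeta-1|<1$ gives $\operatorname{Re}T(\xi)\ge\frac\xi2\operatorname{Re}T(1)$ for $0<\xi<1$. The third bound in (14) forces $\operatorname{Re}T(1)=0$, so $T$ is constant. The second bound forces this constant to be $0$, which contradicts $|T(1)|=1$. Hence $\liminf_n\varepsilon_n>0$, and Theorem 4.1 is proved. ∎

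### 4.3 Optimality of the bounds

**Theorem 4.2** (A qubit example). *Let*
$$\mathscr A=\{\rho\in\mathscr D(\mathbb C^2):\langle0|\rho|0\rangle=\tfrac19\},\qquad\mathscr B=S\mathscr AS,\qquad S=\frac1{\sqrt{10}}\begin{pmatrix}-1&3\\3&1\end{pmatrix}.$$
*Let $\mathscr A_n$ and $\mathscr B_n$ be the convex hulls of all $n$-fold products of states from $\mathscr A$ and from $\mathscr B$. These sequences satisfy (C1)–(C4), and*
$$\operatorname{Err}(\mathscr A_n,\mathscr B_n)=\Theta\big(n^{-1}(5/6)^n\big),\qquad C(\mathscr A_n\|\mathscr B_n)=n\log\tfrac65+\tfrac12\log n+O(1).$$

*Proof.* Conditions (C1)–(C4) are immediate. The extreme points of $\mathscr A$ are the pure states with vectors $\psi_\varphi=\frac13(e^{i\varphi},2\sqrt2)^{\mathsf T}$. Put $a=\operatorname{diag}(\sqrt2,1)$ and $\tau=t\log2$, so that $a^{2it}\psi_\varphi=\psi_{\varphi+\tau}$.

*Lower bounds on $\operatorname{Err}$ and $e^{-C}$.* Let
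$$G(z)=\tfrac{\sqrt3}2\,Sa^{2z}|\psi_0\rangle\langle\psi_0|a^{2-2z}.$$
Since $\|a^2\psi_0\|^2=4/3$, we have $G(1+it)=|\xi\rangle\langle\psi_\tau|$ and $G(it)=S|\psi_\tau\rangle\langle\xi'|$ with unit vectors $\xi,\xi'$. So $G$ is a witness, and direct calculation gives $\operatorname{Tr}G(\frac12)=\sqrt{5/6}$.

Conjugation by the unitary $S=S^{-1}$ exchanges the two sets, so $N(\alpha)=N(1-\alpha)$. By convexity, $\widehat C=-2\log N(\frac12)\le\log\frac65$. Theorems 3.1 and 4.1 give one direction of both claims.

*Upper bounds on $\operatorname{Err}$ and $e^{-C}$.* Let $F(z)=a^{2z-1}Sa^{1-2z}S$, so that $F(\frac12)=I$. We compute
$$\|F(1+it)^\dagger\psi_\varphi\|^2=\|F(it)S\psi_\varphi\|^2=\|a^{-1}Sa\psi_{\varphi-\tau}\|^2=\tfrac56\Big(1-\tfrac4{25}\big(1-\cos(\varphi-\tau)\big)\Big).$$
For $\Psi=\psi_{\varphi_1}\otimes\cdots\otimes\psi_{\varphi_n}$, write $\sum_ke^{i\varphi_k}=n\ell e^{i\varphi_*}$ with $0\le\ell\le1$. Using $1-\ell\cos y\ge\frac12(1-\cos y)$, we obtain
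$$\|(F(1+it)^\dagger)^{\otimes n}\Psi\|=\|F(it)^{\otimes n}S^{\otimes n}\Psi\|\le(5/6)^{n/2}e^{-\frac n{25}(1-\cos(\tau-\varphi_*))}.\tag{15}$$
Let $\omega(t)=1/(2\cosh\pi t)$ be the Poisson kernel of the strip at $\frac12$. The exponential in (15) and its square both have integral $O(n^{-1/2})$ against $\omega$, uniformly in $\varphi_*$.

Put $X=\int F(it)^{\otimes n}\omega(t)\,dt$. The Poisson formula gives $I-X=\int F(1+it)^{\otimes n}\omega(t)\,dt$. By (15) and the triangle inequality, both $\|(I-X)^\dagger\Psi\|^2$ and $\|XS^{\otimes n}\Psi\|^2$ are $O(n^{-1}(5/6)^n)$. The objective in (2) is linear in the states, so $H(\rho_n,\sigma_n)=O(n^{-1}(5/6)^n)$ uniformly on $\mathscr A_n\times\mathscr B_n$. Lemmas 2.1 and 2.3 give the claimed bound on $\operatorname{Err}$.

Finally, $\|\Phi\|_2^2$ is bounded and subharmonic for the function $\Phi$ in (4). Hence (15) gives
$$Q_{1/2}(\rho_n\|\sigma_n)\le\int\big(\|\Phi(it)\|_2^2+\|\Phi(1+it)\|_2^2\big)\omega(t)\,dt=O\big(n^{-1/2}(5/6)^n\big),$$
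again uniformly. This is the remaining bound on $C$. ∎

## 5 Finite-blocklength Chernoff bound for multiple sets of quantum states

In this section we combine the binary results into the main theorem. Put $\widehat C_m:=\min_{i\ne j}\widehat C(\mathscr C_{i,m}\|\mathscr C_{j,m})$.

**Theorem 5.1** (Finite-blocklength bound for multiple hypotheses). *Let $\mathcal H$ be finite-dimensional, and consider $r\ge2$ sequences of sets with fixed positive priors that satisfy (C1)–(C3).*

- *(General sequences:) For every $m$, we have $mC^\infty\le\widehat C_m\le C_m$, and there is $c_m>0$ such that*
$$\frac{c_m}n\,e^{-n\widehat C_m/m}\le P_n\le4(r-1)e^{-nC^\infty}\quad\text{for all }n.\tag{16}$$
- *(Stable polars:) If (C4) also holds, then $C^\infty=\widehat C_1$, and for all $n$,*
$$\frac{c_1}n\,e^{-nC^\infty}\le P_n\le4(r-1)e^{-nC^\infty},\tag{17}$$
$$0\le C_n-nC^\infty\le\tfrac12\log n+\log(1+C^\infty)+5.\tag{18}$$

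*Over the class of sequences satisfying (C1)–(C4), both powers of $n$ in (17) and the coefficient $\frac12$ in (18) are optimal.*

**Remark 5.1.** Letting $m\to\infty$ in (16) recovers (1). Bounds of the form (17) also hold without (C4) whenever $C^\infty=C_m/m$ for some $m$. This includes testing a maximally correlated state against separable or PPT states [FH25, Section 7].

**Remark 5.2** (No rate in general). Let $b_n=o(n)$ be nonnegative and subadditive. On qubits, take $\mathscr C_{1,n}=\{|0\rangle\langle0|^{\otimes n}\}$ and $\mathscr C_{2,n}=\{\sigma:\langle0^n|\sigma|0^n\rangle\le e^{-n-b_n}\}$. Conditions (C1)–(C3) hold, and $C_n=n+b_n$ by [FH25, Theorem 7.1]. Projecting onto $|0^n\rangle$ gives $P_n\le e^{-nC^\infty-b_n}$. So (C4) cannot be dropped from (17) or (18).

### 5.1 Proof of lower bound

Let the pair $(i,j)$ attain $\widehat C_m$. Every measurement has $I-M_j\ge M_i$, so
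$$P_n\ge\min\{\pi_i,\pi_j\}\operatorname{Err}(\mathscr C_{i,n},\mathscr C_{j,n}).\tag{19}$$
This is positive by (C2) and (C3). We may therefore assume $n=km+l$ with $k\ge1$ and $0\le l<m$.

Apply Theorem 4.1 to $\mathscr C_{i,m}$ and $\mathscr C_{j,m}$. By (C1), (C2) and Lemmas 2.1 and 2.3, there are $\rho\in\mathscr C_{i,km}$ and $\sigma\in\mathscr C_{j,km}$ with $H(\rho,\sigma)\ge ck^{-1}e^{-k\widehat C_m}$.

By (C3), some $\rho'\in\mathscr C_{i,1}$ and $\sigma'\in\mathscr C_{j,1}$ have non-orthogonal unit eigenvectors $e,f$ with positive eigenvalues $\lambda,\mu$. Keeping only the corresponding terms in (2) gives
$$H(\rho\otimes\rho'^{\otimes l},\sigma\otimes\sigma'^{\otimes l})\ge\big(\min\{\lambda,\mu\}|\langle e|f\rangle|^2\big)^lH(\rho,\sigma).$$
These states belong to the sets at level $n$. Since $l<m$ and $k\le n/m$, Lemma 2.3 and (19) prove the lower bound in (16).

### 5.2 Proof of upper bound and remaining claims

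Lemmas 2.1 and 2.2, together with $\pi_i^\alpha\pi_j^{1-\alpha}\le\pi_i+\pi_j$, give
$$P_n\le4\sum_{i<j}(\pi_i+\pi_j)e^{-C_n}=4(r-1)e^{-C_n}.\tag{20}$$
Since $C_n\ge nC^\infty$, this completes (16). Comparing the two sides of (16) gives $mC^\infty\le\widehat C_m$, and Lemma 3.1 gives $\widehat C_m\le C_m$.

Under (C4), Lemma 3.1 gives $C_n\ge n\widehat C_1$. Hence $C^\infty=\widehat C_1$, and (17) follows. Theorem 3.1, applied to the pair attaining $\widehat C_1$, gives (18).

Theorem 4.2 attains the order of the lower bound in (17) and the coefficient in (18). Two non-orthogonal pure i.i.d. states attain the order of the upper bound, since for them $H=\frac12e^{-nC^\infty}$. ∎

## 6 Adversarial discrimination and computation of the exponent

**Adversarial channel discrimination.** In the model of [FFF25a], a tester receives the outputs of $n$ uses of one of the channels $\mathcal N_1,\dots,\mathcal N_r$. An adversary who knows the channel chooses the inputs. An *i.i.d.* adversary sends $\omega^{\otimes n}$, and a *nonadaptive* adversary sends any joint state. An *adaptive* adversary prepares each input from a quantum memory and the environments of the earlier uses. Let $P_n^{\rm iid}$, $P_n^{\rm na}$ and $P_n^{\rm ad}$ be the corresponding minimum worst-case errors.

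**Corollary 6.1.** *Suppose that the images $\mathscr C_{i,1}$ of the channels are pairwise non-orthogonal and the priors are positive. Then there is $c>0$ such that, for all $n$,*
$$\frac cn\,e^{-n\widehat C_1}\le P_n^{\rm iid}\le P_n^{\rm na}\le P_n^{\rm ad}\le4(r-1)e^{-n\widehat C_1}.$$
*In particular, all three adversaries give the same error exponent.*

*Proof.* The first inequality follows from Theorem 4.1 and (19). The next two hold by inclusion of strategies.

An adaptive output has the form $\rho_n=(\mathrm{id}\otimes\mathcal N_i)(\omega)$, where the marginal of $\omega$ on the first $n-1$ outputs is an adaptive output $\rho_{n-1}$. For $X\ge0$, we have $\mathcal N_i^\dagger(X)\le h_{\mathscr C_{i,1}}(X)I$. Therefore
$$\operatorname{Tr}[\rho_nX^{\otimes n}]\le h_{\mathscr C_{i,1}}(X)\operatorname{Tr}[\rho_{n-1}X^{\otimes(n-1)}].$$
By induction, the convex hulls of the adaptive outputs satisfy (C4). The last inequality now follows from Lemma 3.1 and (20), which uses only convexity. ∎

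**Semidefinite approximation.** Under (C1)–(C4), computing $C^\infty$ amounts to computing $\widehat C$ for each pair of single-copy sets. We measure the size of a program or representation by its number of real variables. The programs for the Stein exponent in [FFF25b, Theorem 10] have a size bound exponential in the dimension, whereas the following ones have polynomial size.

**Theorem 6.1.** *Let $\mathscr A,\mathscr B\subseteq\mathscr D(\mathbb C^d)$ be compact, convex and non-orthogonal, with semidefinite representations of size $s$. Let $\Lambda\ge1+C(\mathscr A\|\mathscr B)$. For $\varepsilon$ below an absolute constant, $\widehat C$ is determined to additive error $O(\varepsilon)$ by the optimal values of $O(\Lambda/\varepsilon)$ semidefinite programs of size $O(\Lambda^2\varepsilon^{-7/2}(d^2+s))$. All implied constants are absolute.*

*Proof.* Put $J=\lceil\Lambda/\varepsilon\rceil$, $\kappa=\sqrt\varepsilon$, $L=\lceil\Lambda J\varepsilon^{-3/2}\rceil$ and $M=\lceil L/\varepsilon\rceil$. The function $-2\log N$ is concave and nonnegative. Its maximum over $\alpha\in\{1/J,\dots,1-1/J\}$ is therefore at least $(1-2/J)\widehat C\ge\widehat C-2\varepsilon$.

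For each such $\alpha$, let $v_\alpha$ be the maximum of $\operatorname{Re}\operatorname{Tr}G(\alpha)$ over
$$G(z)=\sum_{|k|\le L}Y_ke^{k\kappa z},\qquad G\Big(j+\frac{2\pi il}{\kappa M}\Big)\in D_j\quad(j=0,1;\ l=1,\dots,M).$$
By Lemma 3.2, $Y\in D_1$ if and only if $\left(\begin{smallmatrix}T&Y\\Y^\dagger&\rho\end{smallmatrix}\right)\ge0$ for some $\rho\in\mathscr A$ and some $T$ with $\operatorname{Tr}T\le1$. The set $D_0$ has the symmetric description. So this is a semidefinite program of the stated size. It remains to show that $v_\alpha=(1+O(\varepsilon))N(\alpha)$.

Let $G$ be feasible. Bernstein's inequality, applied to the trigonometric polynomials $\operatorname{Tr}[G(j+it)X]$, shows that $(1-\pi L/M)G$ is a witness. Thus $v_\alpha\le N(\alpha)/(1-\pi\varepsilon)$.

Conversely, take a witness $G_0$ with $\operatorname{Tr}G_0(\alpha)=N(\alpha)$. We periodize it, following an idea of Cwikel [Cwi78]. Put $\chi(z)=(\sinh\zeta/\zeta)^2$ with $\zeta=\kappa(z-\alpha)/2$. Then
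$$\sum_{l\in\mathbb Z}|\chi(z+2\pi il/\kappa)|=\frac{\sinh(\kappa(x-\alpha))}{\kappa(x-\alpha)}\le\frac{\sinh\kappa}\kappa.$$
Hence $G_1(z)=\frac\kappa{\sinh\kappa}\sum_l(\chi G_0)(z+2\pi il/\kappa)$ is a periodic witness. Only $l=0$ contributes at $z=\alpha$, so $\operatorname{Tr}G_1(\alpha)=(1-O(\varepsilon))N(\alpha)$.

Convolve $G_1$ in the variable $\kappa t$ with a Jackson kernel of degree at most $L$. This kernel is a probability density with first absolute moment $O(1/L)$. The result is a witness of the required form, and is therefore feasible. By (5) and Cauchy's estimate, $|\operatorname{Tr}G_1'(\alpha+it)|\le\sqrt e\,\Lambda JN(\alpha)$. So the convolution changes the value at $\alpha$ by $O(\Lambda JN(\alpha)/(\kappa L))=O(\varepsilon N(\alpha))$. ∎

## 7 Discussion

Under (C1)–(C4), the generalized quantum Chernoff bound determines the error probability up to a factor of order $n$, and $C_n/n$ converges to within $(\log n)/(2n)+O(1/n)$. Both statements are optimal already for qubits. Under the original assumptions (C1)–(C3), every block length gives a converse with the same polynomial factor.

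Some questions remain. The constant in Theorem 4.1 comes from compactness and is not explicit, unlike the constants in Theorem 3.1. We have found the extreme powers of $n$, but not the power for a given pair of sets, nor the set of all powers that occur. Finally, separable and stabilizer states do not satisfy (C4), and our results give no rate of regularization for them in general.
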